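\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=26mm]{geometry}

\swapnumbers
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\def\mS{\mathcal{S}}
\def\mT{\mathcal{T}}
\def\mF{\mathcal{F}}
\def\mP{\mathcal{P}}
\def\mN{\mathcal{N}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{Non-exchangeability of shock models\\ with arbitrary monotone links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}. Marshall, maxmin and reflected maxmin copulas describe two components tied to one common shock by a maximum or a minimum. Their non-exchangeability $\mu_\infty$ is known to be at most $\frac4{27}$, $\frac4{27}$ and $3-2\sqrt2$, respectively. We ask whether these constants come from the form of the links or from the number of common shocks, and show that they come from the latter. For independent shocks, one real-valued common shock, and arbitrary links monotone in that shock, the sharp bound is $\frac4{27}$ if the two links have the same direction and $3-2\sqrt2$ if they have opposite directions. We compute the maximal asymmetry functions of both families. With two common shocks, the maximal asymmetry of all positively, respectively negatively, quadrant dependent copulas is reached at every point. Finally, we find the exact maximal non-exchangeability of $d\ge50$ components with one common shock and nondecreasing links. As for $d=2$, it is attained when every link is the minimum. The dimensions $3\le d\le49$ are left open.

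\section{Introduction}

A copula is often chosen because a plausible mechanism produces it. One of the oldest such mechanisms is the shock model of Marshall and Olkin \cite{MaOl}. Each component of a system has a shock $X_i$ of its own, all components share a shock $Z$, and one observes
\begin{equation}\label{model}
U_i=\ell_i(X_i,Z),\qquad i=1,\dots,d.
\end{equation}
Let $d=2$. If both \emph{links} $\ell_i$ are the maximum, the result is a Marshall copula \cite{M}. A maximum and a minimum give a maxmin copula \cite{OR}, and reversing the second component of that model gives a reflected maxmin (RMM) copula \cite{KO}. A shock may just as well act through a sum, a product or a change of hazard rate. Usually the direction of its effect is much easier to justify than the formula.

A mechanism can be checked against data through the asymmetry that it permits. Klement and Mesiar \cite{KM} and Nelsen \cite{N} proved that $\mu_\infty(C)=\max|C(x,y)-C(y,x)|$ never exceeds $\frac13$. The sharp bound is $3-2\sqrt2$ for positively quadrant dependent (PQD) copulas \cite{DDM} and $\sqrt5-2$ for negatively quadrant dependent (NQD) copulas \cite{DP1}. Stochastically monotone copulas were studied by Durante and Papini \cite{DP2,DP1}, and extreme value copulas by Durante and Mesiar \cite{DM}. Harder and Stadtm\"uller \cite{HS} found the bound $\frac{d-1}{d+1}$ for all $d$-variate copulas. For recent bivariate results see \cite{DFT,KKMO2}.

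Our starting point is the paper \cite{KKMO} of Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c. They computed the maximal asymmetry functions of the three families above, using the generators of each family in turn. The bound $\frac4{27}$ came out twice, for Marshall and for maxmin copulas, and the bound for RMM copulas was $3-2\sqrt2$. Each value lies strictly below that of the surrounding PQD or NQD family. This raises a question that does not seem to have been asked: \emph{can a different monotone link produce more asymmetry than the maximum and the minimum, or does that take a second common shock?}

We prove that it takes a second shock. The constants of \cite{KKMO} hold for all monotone links, although the pointwise bounds from which they were derived do not. Two common shocks close the gap to the PQD and NQD families completely. For nondecreasing links we also solve the problem in every dimension $d\ge50$, where the minimum is again an optimal link.

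Models \eqref{model} with nondecreasing links are known under other names. They are the unidimensional monotone latent variable models of \cite{HR}, and their copulas are the one-factor copulas of \cite{KJ} with stochastically increasing linking copulas. For $d=2$ these copulas are Markov products of stochastically monotone copulas, cf.\ \cite{SS}. Ordering results for factor models are given in \cite{AR}. We know of no sharp asymmetry bound for these families in the literature.

The paper proceeds as follows. Section \ref{prel} turns the question into a problem on monotone functions of one variable. Sections \ref{same} and \ref{opp} solve it for links of the same and of opposite directions. Section \ref{several} treats several common shocks, and Section \ref{many} treats many components. Section \ref{interp} describes the models that attain $\frac4{27}$. Two technical proofs are deferred to the Appendix.

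\section{Preliminaries}\label{prel}

In \eqref{model} we always assume that $X_1,\dots,X_d,Z$ are independent, that $Z$ is real-valued, that the links are measurable, and that each $U_i$ has a continuous distribution function. We denote by $\mS_d$ the set of copulas of vectors $(U_1,\dots,U_d)$ for which every link is nondecreasing in its second argument, and we write $\mS=\mS_2$. We denote by $\mS^\sigma$ the set of bivariate copulas obtained when $\ell_1$ is nondecreasing and $\ell_2$ is nonincreasing in the second argument. Nothing is assumed about the way $\ell_i$ depends on $X_i$.

Replacing $Z$ by $-Z$ where necessary, we see that $\mS$ and $\mS^\sigma$ are closed under transposition and under passage to the survival copula. The reflection $C(x,y)\mapsto x-C(x,1-y)$ maps $\mS$ onto $\mS^\sigma$.

We write $\int h$ for $\int_0^1h(t)\,dt$. A \emph{kernel} is a family $(p_u)_{u\in[0,1]}$ of nonincreasing functions $p_u:(0,1)\to[0,1]$ such that $\int p_u=u$, and $p_u\le p_v$ whenever $u\le v$. Finitely many functions with these properties always extend to a kernel: add $p_0=0$ and $p_1=1$, and interpolate linearly in $u$. The next lemma is the standard representation of one-factor copulas.

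\begin{lemma}\label{rep}
A copula $C$ belongs to $\mS_d$ if and only if there are kernels $p^1,\dots,p^d$ such that $C(u_1,\dots,u_d)=\int\prod_i p^i_{u_i}$. It belongs to $\mS^\sigma$ if and only if there are kernels $p,q$ such that $C(x,y)=\int_0^1p_x(t)q_y(1-t)\,dt$.
\end{lemma}

\begin{proof}
Composing the links with the quantile function of $Z$ and with the distribution functions of the $U_i$, we may assume that $Z$ and the $U_i$ are uniform on $(0,1)$. Then $p^i_u(t)=\mathbb P[\ell_i(X_i,t)\le u]$ is a kernel, and the formula follows by conditioning on $Z$.

Conversely, given a kernel, let $X$ be uniform and put $\ell(X,t)=\inf\{u;\ p_u(t)\ge X\}$, with $\inf\emptyset=1$. This link is nondecreasing in $t$. For $u<v$ we have $p_u(t)\le\mathbb P[\ell(X,t)\le u]\le p_v(t)$, so the middle term equals $p_u(t)$ for almost all $t$. The claim on $\mS^\sigma$ follows by replacing $t$ with $1-t$ in the second link.
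\end{proof}

For instance, a generator $\phi$ of a Marshall copula, or the first generator of a maxmin copula, corresponds to the kernel $\phi(u)\one_{(0,u/\phi(u))}$. The second generator $\psi$ of a maxmin copula corresponds to $\max\{\psi(u),\one_{(0,\tau(u))}\}$ with $\tau(u)=\frac{u-\psi(u)}{1-\psi(u)}$. So $\mS$ contains all Marshall and maxmin copulas, and $\mS^\sigma$ contains all RMM copulas. The choice $U_1=Z$ shows that $\mS$, respectively $\mS^\sigma$, also contains every copula that is concave, respectively convex, in its first variable.

We use two classical facts.
\begin{description}
\item[(C)] (\emph{Chebyshev's inequality}) If $\nu$ is a probability measure on an interval and $h_1,\dots,h_n$ are bounded, nonnegative and nonincreasing, then $\int\prod_ih_i\,d\nu\ge\prod_i\int h_i\,d\nu$. For $n=2$ and Lebesgue measure on $(0,1)$, equality holds only if one of the two functions is constant.
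\item[(S)] (\emph{one sign change}) If $\int h=0$, and $h\ge0$ on $(0,t_0)$ while $h\le0$ on $(t_0,1)$, then $\int hg\ge0$ for every bounded nonincreasing $g$.
\end{description}

For a family $\mF$ of bivariate copulas let $\mu_\infty(\mF)=\sup_{C\in\mF}\mu_\infty(C)$. Following \cite{KM,KKMO}, its \emph{maximal asymmetry function} is
$$d^*_\mF(x,y)=\sup_{C\in\mF}|C(x,y)-C(y,x)|.$$
This function is symmetric and vanishes on the diagonal and on the boundary of the square. In all bivariate statements we therefore assume
$$0<x<y<1,\qquad z=1-y,\qquad\delta=y-x,\qquad\text{so that }x+\delta+z=1.$$
For the families $\mP$ of PQD copulas ($C(u,v)\ge uv$) and $\mN$ of NQD copulas ($C(u,v)\le uv$) it is shown in \cite[Section 3]{KKMO} that
\begin{equation}\label{PN}
d^*_\mP(x,y)=\min\{xz,\delta\},\qquad d^*_\mN(x,y)=\min\{xy,(1-x)z,\delta\}.
\end{equation}
If $\mF$ is closed under passage to the survival copula, then $d^*_\mF(x,y)=d^*_\mF(1-y,1-x)$. This symmetry interchanges $x$ and $z$ and preserves $\delta$.

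We call a quadruple of functions $(f,F,g,G)$ \emph{admissible} if
$$0\le f\le F\le1,\quad 0\le g\le G\le1,\quad \textstyle\int f=\int g=x,\quad\int F=\int G=y,$$
and we put
$$\Delta=\int(fG-Fg).$$
By Lemma \ref{rep} and closure under transposition, $d^*_\mS(x,y)$ is the supremum of $\Delta$ over admissible quadruples of nonincreasing functions. Likewise, $d^*_{\mS^\sigma}(x,y)$ is the supremum over those with $f,F$ nonincreasing and $g,G$ nondecreasing.

\section{Links of the same direction}\label{same}

We first reduce the four unknown functions to two numbers.

\begin{lemma}\label{reduction}
The supremum defining $d^*_\mS(x,y)$ is attained and equals the maximum of
$$\Theta(s,r)=\min\{\delta z,\,r(x-s)\}+\min\{\delta x,\,s(z-r)\}+\min\{\delta^2,\,rs\}$$
over $(s,r)\in[0,x]\times[0,z]$.
\end{lemma}

\begin{proof}
Take an admissible quadruple of nonincreasing functions. Choose constants $a$ and $b$ with $\int\max\{f,a\}=y$ and $\int\min\{G,1-b\}=x$. Then $\delta\le a\le y$ and $\delta\le b\le1-x$, so $a=\delta+s$ and $b=\delta+r$ with $(s,r)\in[0,x]\times[0,z]$.

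The difference $F-\max\{f,a\}$ is nonnegative on the initial interval where $F\ge a$ and negative elsewhere. By (S), replacing $F$ with $\max\{f,a\}$ does not increase $\int Fg$. Similarly, $g-\min\{G,1-b\}$ is nonnegative where $g\ge1-b$ and nonpositive elsewhere. Hence we may assume that $F=\max\{f,a\}$ and $g=\min\{G,1-b\}$.

Put $\alpha=F-f$, $\beta=G-g$, $A=F-a$ and $B=1-b-g$. These functions are nonnegative and
\begin{equation}\label{box}
\begin{gathered}
\alpha\le a,\qquad\beta\le b,\qquad A\le1-a,\qquad B\le1-b,\\
\textstyle\int\alpha=\int\beta=\delta,\qquad\int A=x-s,\qquad\int B=z-r.
\end{gathered}
\end{equation}
We have
$$\Delta=\int(F\beta-\alpha g-\alpha\beta)=(a+b-1)\delta+\int A\beta+\int\alpha B-\int\alpha\beta.$$
From \eqref{box}, and from $(a-\alpha)(b-\beta)\ge0$ for the last line, we get
\begin{align*}
\textstyle\int A\beta&\le\min\{(1-a)\delta,\,b(x-s)\}=\delta(x-s)+\min\{\delta z,\,r(x-s)\},\\
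\textstyle\int\alpha B&\le\min\{(1-b)\delta,\,a(z-r)\}=\delta(z-r)+\min\{\delta x,\,s(z-r)\},\\
\textstyle-\int\alpha\beta&\le\min\{0,\,ab-(a+b)\delta\}=-\delta^2+\min\{\delta^2,\,rs\}.
\end{align*}
Since $(a+b-1)+(x-s)+(z-r)-\delta=0$, it follows that $\Delta\le\Theta(s,r)$.

Conversely, let $(s,r)$ be given. Let each of $A,\beta$ equal its upper bound in \eqref{box} on an initial interval, let each of $B,\alpha$ do so on a terminal interval, and let all four vanish elsewhere. The lengths of the intervals are fixed by the integrals in \eqref{box}. Then $F=a+A$, $f=F-\alpha$, $g=1-b-B$ and $G=g+\beta$ are admissible and nonincreasing, and the three estimates above are equalities.
\end{proof}

To state the maximum we introduce the function
$$\Phi(x,z)=\begin{cases}
\dfrac{\delta z}{1-x};&\text{if }xz^2\le\delta(1-x)^2,\\[2mm]
\delta(1-x)+z\bigl(\sqrt x-\sqrt\delta\bigr)^2;&\text{if }xz^2>\delta(1-x)^2,
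\end{cases}$$
where $\delta=1-x-z$. The following lemma is proved in the Appendix.

\begin{lemma}\label{maxTheta}
The maximum of $\Theta$ equals $\min\bigl\{xz,\,\delta,\,\max\{\Phi(x,z),\Phi(z,x)\}\bigr\}$.
\end{lemma}

\begin{theorem}\label{main}
The maximal asymmetry function of $\mS$ is
$$d^*_\mS(x,y)=\min\bigl\{xz,\ \delta,\ \max\{\Phi(x,z),\Phi(z,x)\}\bigr\},$$
and
$$\mu_\infty(\mS)=\frac4{27}.$$
The bound is attained. The only points with $x<y$ at which it is attained are $(\frac13,\frac59)$ and $(\frac49,\frac23)$.
\end{theorem}

\begin{proof}
The formula follows from Lemmas \ref{reduction} and \ref{maxTheta}. By the symmetry between $x$ and $z$ it remains to maximize $K=\min\{xz,\delta,\Phi(x,z)\}$. Put $\theta=\frac{\delta}{1-x}\in(0,1)$, so that $z=(1-x)(1-\theta)$.

On the first branch of $\Phi$, with $n=\min\{x,\theta\}$, we have
$$K=n(1-x)(1-\theta)\le n(1-n)^2\le\tfrac4{27}.$$
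Equality holds exactly when $x=\theta=\frac13$. This is the point $(x,y)=(\frac13,\frac59)$, which does lie on the first branch. Interchanging $x$ and $z$ gives the point $(\frac49,\frac23)$.

On the second branch we have $\delta<x(1-\theta)^2$. Put $\tau=\sqrt{\delta(1-x)}$. Then
$$\tau^4=\delta\cdot\theta(1-x)^3<x(1-x)^3\cdot\theta(1-\theta)^2\le\frac{27}{256}\cdot\frac4{27}=\frac1{64}.$$
Thus $\tau<\frac12-c$, where $c=\frac{2-\sqrt2}{4}$. If $\tau\le c$, then $K\le\delta\le\tau\le c$. Otherwise $c<\tau<\frac12-c$. Since $z\le1-x$ and $\tau\le\sqrt{x(1-x)}\le\frac12$, we then have
$$\Phi(x,z)\le\tau^2+\bigl(\sqrt{x(1-x)}-\tau\bigr)^2\le\tau^2+\bigl(\tfrac12-\tau\bigr)^2\le c^2+\bigl(\tfrac12-c\bigr)^2=c.$$
As $c<0.147<\frac4{27}$, the proof is complete.
\end{proof}

\begin{remark}
If the first expression for $\Phi$ is used everywhere, the formula becomes the maximal asymmetry function of maxmin copulas found in \cite[Section 5]{KKMO}. The second expression is the contribution of general links. For example, $d^*_\mS(\frac49,\frac59)=\frac19$, whereas Marshall and maxmin copulas, their transposes and their survival copulas give at most $\frac4{45}$ at this point. So $\mS$ is not contained in the closed convex hull of these copulas, and Theorem \ref{main} does not follow from \cite{KKMO} by mixing.
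\end{remark}

\section{Links of opposite directions}\label{opp}

Reflection does not preserve $\mu_\infty$, so $\mS^\sigma$ needs an argument of its own.

\begin{theorem}\label{neg}
The maximal asymmetry function of $\mS^\sigma$ is
$$d^*_{\mS^\sigma}(x,y)=\begin{cases}
x\min\Bigl\{y,\dfrac{y-x}{y}\Bigr\};&\text{if }x+y\le1,\\[3mm]
(1-y)\min\Bigl\{1-x,\dfrac{y-x}{1-x}\Bigr\};&\text{if }x+y\ge1,
\end{cases}$$
and $\mu_\infty(\mS^\sigma)=3-2\sqrt2$. The bound is attained, and the only point with $x<y$ at which this happens is $(1-\frac{\sqrt2}2,\frac{\sqrt2}2)$.
\end{theorem}

\begin{proof}
By passing to survival copulas we may assume that $x\le z$, that is, $x+y\le1$. Take an admissible quadruple with $f,F$ nonincreasing and $g,G$ nondecreasing. Choose $b\in[0,y]$ with $\int\max\{g,b\}=y$. The difference $\max\{g,b\}-G$ is positive on the initial interval where $G<b$ and nonpositive elsewhere. By (S) we may assume that $G=\max\{g,b\}$.

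Put $\alpha=F-f$ and $\beta=G-g$, so that $\Delta=\int(f\beta-\alpha g)$. The inequality $\beta\le b$ gives $\Delta\le bx\le xy$. The inequality $g\ge b-\beta$ gives
$$\Delta\le\int(f+\alpha)\beta-b\delta\le(1-b)\delta.$$
Since $\min\{bx,(1-b)\delta\}\le\frac{x\delta}{x+\delta}=\frac{x\delta}y$, the upper bound follows.

Now take $F=\one_{(0,y)}$, $f=\frac xyF$, $g=\frac xz\one_{(y,1)}$ and $G=\max\{g,b\}$, with $b$ chosen as above. Then $\Delta=bx$. If $b\le\frac xz$ then $b=\frac\delta y$, and otherwise $b=y$. So the upper bound is attained.

Finally, $x\le\frac{1-\delta}2$ implies
$$\frac{x\delta}{x+\delta}\le\frac{\delta(1-\delta)}{1+\delta}=3-(1+\delta)-\frac2{1+\delta}\le3-2\sqrt2.$$
Equality holds only for $x=z$ and $\delta=\sqrt2-1$. This is the stated point, and there $xy=\frac{\sqrt2-1}2>3-2\sqrt2$.
\end{proof}

\begin{remark}
For $x+y\le1$ this is the maximal asymmetry function of RMM copulas \cite[Section 6]{KKMO}. On that half of the square no choice of links improves on RMM copulas at any point. For the subfamily of stochastically decreasing copulas, compare the earlier work \cite{DP1}.
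\end{remark}

\section{Several common shocks}\label{several}

Let now $U_i=\ell_i(X_i,Z_1,\dots,Z_n)$ for $i=1,2$, where all shocks are independent and the $Z_j$ are real-valued. We write $\mT_n$ for the set of copulas obtained when both links are nondecreasing in every $Z_j$. We write $\mT_n^\sigma$ for the set obtained when $\ell_1$ is nondecreasing and $\ell_2$ is nonincreasing in every $Z_j$.

\begin{theorem}\label{two}
For every $n\ge2$ we have $d^*_{\mT_n}=d^*_\mP$ and $d^*_{\mT^\sigma_n}=d^*_\mN$, and the suprema are attained. In particular,
$$\mu_\infty(\mT_n)=3-2\sqrt2,\qquad\mu_\infty(\mT_n^\sigma)=\sqrt5-2.$$
\end{theorem}

\begin{proof}
Lemma \ref{rep} and the description by admissible quadruples hold, with the same proofs, for coordinatewise monotone functions on $(0,1)^n$. Harris' inequality \cite{H} says that two bounded functions of independent variables, both nonincreasing in every variable, have nonnegative covariance. Hence $\mT_n\subset\mP$ and $\mT_n^\sigma\subset\mN$. It remains to attain \eqref{PN} for $n=2$.

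For $\mT_2$ put $s=\max\{y,1-\frac\delta x\}$ and
$$f=\one_{(0,s)\times(0,x/s)},\qquad F=\one_{(0,s)\times(0,y/s)},\qquad g=\one_{(0,1)\times(0,x)}.$$
The integral of $\max\{f,g\}$ is $x+x(1-s)\le y$, so there is a constant $c$ for which $G=\max\{f,g,c\}$ has integral $y$. Then $\Delta=x-sx=\min\{xz,\delta\}$.

For $\mT_2^\sigma$ we may again assume that $x+y\le1$. Put $s=\min\{x,\frac\delta y\}$ and
$$G=\one_{(0,1)\times(z,1)},\qquad g=\one_{(\delta/y,1)\times(z,1)},\qquad f_0=\one_{(0,s)\times(0,1)}.$$
The functions $f_0\le1-g$ are nonincreasing, with integrals $s\le x$ and $1-x\ge y$. Let $f\le F$ be their convex combinations with integrals $x$ and $y$. Then $Fg=0$, so $\Delta\ge\int f_0G=\min\{xy,\delta\}=d^*_\mN(x,y)$.

The values of $\mu_\infty$ are now those of $\mP$ and $\mN$, given in \cite{DDM,DP1}.
\end{proof}

\begin{remark}
The functional $\mu_\infty$ is convex and $2$-Lipschitz in the uniform norm. By Theorems \ref{main} and \ref{two}, some copula in $\mT_2$ therefore has uniform distance at least $\frac12(3-2\sqrt2-\frac4{27})>0.011$ from every mixture of copulas in $\mS$.
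\end{remark}

\section{Systems with many components}\label{many}

For a $d$-variate copula $C$ let
$$\mu_\infty(C)=\max_\pi\max_{u\in[0,1]^d}|C(u)-C(u_\pi)|,\qquad u_\pi=(u_{\pi(1)},\dots,u_{\pi(d)}),$$
where $\pi$ runs through all permutations, as in \cite{HS}. With $k=\lfloor d/2\rfloor$ we define
$$\Psi_d(m)=\begin{cases}
m^{k+1}+(1-m)m^{2k};&\text{if }d=2k,\\
m^{k+2}(2-m)+(1-m)m^{2k+1}(2-m)^2;&\text{if }d=2k+1,
\end{cases}$$
and
$$\kappa_d=\max_{0\le m\le1}\bigl(m-\Psi_d(m)\bigr).$$

\begin{example}\label{minmodel}
Fix $m\in(0,1)$ and write $c'=m+(1-m)c$ for $c\in(0,1)$. Let $U_i=\min\{X_i,Z\}$, where all shocks have continuous distributions. Suppose that $Z$ lies in $(1,2)$ with probability $m$ and in $(3,4)$ otherwise. Put $N=\{Z\le2\}$ and $E_i=\{X_i\le3\}$. We use two types of components.
\begin{description}
\item[Type $A(c)$.] The shock $X_i$ lies in $(2,3)$ with probability $c$ and in $(3,4)$ otherwise. The events $\{U_i\le2\}=N$ and $\{U_i\le3\}=N\cup E_i$ have probabilities $u_i=m$ and $v_i=c'$.
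\item[Type $B(c)$.] The shock $X_i$ lies in $(0,1)$ with probability $c$ and in $(3,4)$ otherwise. The events $\{U_i\le2\}=N\cup E_i$ and $\{U_i\le1\}=E_i$ have probabilities $u_i=c'$ and $v_i=c$.
\end{description}
If at least one component is of type $A$, the copula of the model satisfies
$$C(u)=m,\qquad C(v)=\Bigl(m+(1-m)\prod_{\text{type }A}c_i\Bigr)\prod_{\text{type }B}c_i.$$
For $d=2k$ take $k$ pairs $A(m),B(m)$. For $d=2k+1$ take $k-1$ such pairs and the triple $A(m'),B(m'),B(m)$, where $m'=m(2-m)$. On each pair, $v$ arises from $u$ by a transposition, and on the triple by a cycle of length three. In both cases $C(v)=\Psi_d(m)$. Hence $\mu_\infty(\mS_d)\ge\kappa_d$ for all $d\ge2$. The product formula also shows that
\begin{equation}\label{sandwich}
m^{k+2}\le\Psi_d(m)\le m^k.
\end{equation}
\end{example}

The matching upper bound rests on the next lemma, whose proof is in the Appendix.

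\begin{lemma}\label{key}
Let $d\ge50$, $C\in\mS_d$, $v=u_\pi$ and $m=C(u)$. Suppose that $C(u)-C(v)>\frac56$. Then $C(v)\ge\Psi_d(m)$ if $d$ is even, and $C(v)\ge\min\{m^{k+1},\Psi_d(m)\}$ if $d$ is odd.
\end{lemma}

\begin{theorem}\label{highdim}
If $d=2$ or $d\ge50$, then $\mu_\infty(\mS_d)=\kappa_d$, and this value is attained by a model in which every link is the minimum. As $d\to\infty$,
$$\mu_\infty(\mS_d)=1-\frac2d\Bigl(1+\ln\frac d2\Bigr)+O\Bigl(\frac{\ln^2d}{d^2}\Bigr).$$
\end{theorem}

\begin{proof}
Example \ref{minmodel} gives the lower bound and the model. We have $\kappa_2=\max m(1-m)^2=\frac4{27}$, so the case $d=2$ follows from Theorem \ref{main}.

Let $d\ge50$. Since $(\frac78)^{25}<\frac1{24}$, inequality \eqref{sandwich} gives $\kappa_d>\frac56$. So only pairs $u,v$ covered by Lemma \ref{key} matter, and the even case follows.

For odd $d$ we must also show that $\max(m-m^{k+1})\le\kappa_d$. This maximum exceeds $\frac56$ and is attained at $m_0=(k+1)^{-1/k}$, so $m_0>\frac56$. With $\eps=1-m_0$ we have
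$$\eps\ge m_0\ln\frac1{m_0}=\frac{m_0\ln(k+1)}k>\frac{2}{k+1}>m_0^k(1+\eps)^2.$$
Therefore $\Psi_d(m_0)=m_0^{k+1}\bigl(1-\eps^2+m_0^k\eps(1+\eps)^2\bigr)<m_0^{k+1}$, as required.

The expansion follows from \eqref{sandwich} and
$$\max_m(m-m^{j+1})=\frac j{j+1}(j+1)^{-1/j}=1-\frac{1+\ln j}j+O\Bigl(\frac{\ln^2j}{j^2}\Bigr).\qedhere$$
\end{proof}

\begin{remark}
For arbitrary copulas the distance of the sharp bound from $1$ is $\frac2{d+1}$ by \cite{HS}. In $\mS_d$ it is larger by a factor asymptotic to $\ln d$. The threshold $50$ comes from our estimates, but some restriction on $d$ is necessary. The copula $\min\{u_1,u_2\}u_3$ lies in $\mS_3$ and takes the values $\frac12$ and $\frac14$ at permutations of $(\frac12,\frac12,1)$, whereas $\kappa_3\approx0.203$.
\end{remark}

\section{Stochastic interpretation of the extremal models}\label{interp}

By Theorem \ref{main} and \cite{KKMO}, the maximum and the minimum are optimal links in $\mS$. We now show that every optimal model imitates one of them at the levels where the asymmetry is attained. We normalize $Z,U_1,U_2$ to be uniform. Then $f,F$ are the conditional probabilities of $\{U_1\le x\}$ and $\{U_1\le y\}$ given $Z$, and $g,G$ are those of $\{U_2\le x\}$ and $\{U_2\le y\}$. After renumbering the components we may assume that $C(x,y)\ge C(y,x)$.

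\begin{proposition}\label{rigid}
Let $C\in\mS$. Then $C(x,y)-C(y,x)=\frac4{27}$ if and only if one of the following holds, with equalities of functions understood almost everywhere:
\begin{description}
\item[(a)] $(x,y)=(\frac49,\frac23)$, $\ F=\frac23$, $\ G=\one_{(0,2/3)}$ and $f=\frac23G$;
\item[(b)] $(x,y)=(\frac13,\frac59)$, $\ g=\frac13$, $\ f=\one_{(0,1/3)}$ and $G=\max\{f,\frac13\}$.
\end{description}
\end{proposition}

\begin{proof}
By Theorem \ref{main} only these two points are possible, and at both we have $x-xy=\frac4{27}$. Since $\int fG\le x$ and $\int Fg\ge xy$, the value $\frac4{27}$ is attained exactly when both inequalities are equalities. This is so in cases (a) and (b).

Conversely, suppose that both are equalities. Then $G=1$ on the interval $(0,\tau)$ where $f>0$, so $x\le\tau\le y$. By (C), either $F$ or $g$ is constant. If $F=y$, then
$$x=\textstyle\int f\le y\tau\le y^2.$$
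This fails at $(\frac13,\frac59)$. At $(\frac49,\frac23)$ it is a chain of equalities, which gives (a). If $g=x$, then
$$y=\textstyle\int G\ge\tau+(1-\tau)x\ge2x-x^2.$$
This fails at $(\frac49,\frac23)$. At $(\frac13,\frac59)$ it is a chain of equalities, which gives (b).
\end{proof}

In case (a) the events $\{\ell_1(X_1,t)\le\frac23\}$ are nested in $t$ and all have probability $\frac23$. Up to null sets they are a single event $E$ that depends only on $X_1$, and
$$\{U_1\le\tfrac23\}=E,\qquad\{U_1\le\tfrac49\}=E\cap\{Z\le\tfrac23\},\qquad\{U_2\le\tfrac23\}=\{Z\le\tfrac23\}.$$
Read $U_i$ as a failure time. The first component fails by time $\frac49$ precisely when both of its shocks have struck, which is the rule of the maximum. In case (b) there is similarly an event $E$ that depends only on $X_2$ such that
$$\{U_2\le\tfrac13\}=E,\qquad\{U_2\le\tfrac59\}=E\cup\{Z\le\tfrac13\},\qquad\{U_1\le\tfrac13\}=\{Z\le\tfrac13\}.$$
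Now either shock suffices to make the second component fail by time $\frac59$, which is the rule of the minimum. These two patterns occur in the models for the copulas $C_{2/3}$ and $D_{2/3}$ in \cite[Section 7]{KKMO}. Proposition \ref{rigid} shows that no nondecreasing links produce a third one.

\section{Conclusion}

For two components with independent shocks and monotone links, the largest value of $\mu_\infty$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
&same direction&opposite directions\\\hline
one common shock&$\frac4{27}\approx0.148$&$3-2\sqrt2\approx0.172$\\
two or more common shocks&$3-2\sqrt2\approx0.172$&$\sqrt5-2\approx0.236$
\end{tabular}
\end{center}
This widens the use of the bounds in \cite{KKMO}. A PQD copula with $\mu_\infty>\frac4{27}$ was known to be neither a Marshall nor a maxmin copula. We now know that it cannot come from any single real-valued factor that acts monotonically on conditionally independent components.

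Among nondecreasing links, the minimum is optimal in dimension two and in all dimensions $d\ge50$. We have not determined $\mu_\infty(\mS_d)$ for $3\le d\le49$, nor whether the minimum is optimal there.

\section*{Appendix: Proofs of the two technical lemmas}

\begin{proof}[Proof of Lemma \ref{maxTheta}]
The first entries of the three minima in $\Theta$ add up to $\delta$, and the second entries add up to $xz-(x-s)(z-r)$. Hence $\Theta\le\min\{xz,\delta\}$. The problem is symmetric under $(x,s)\leftrightarrow(z,r)$.

Suppose first that $xz\le\delta(1-x)$, or equivalently $x(1-x)\le\delta$. For $r=z$ and $s=\frac{x\delta}{1-x}$ we have $rs\le\delta^2$ and $r(x-s)\le\delta z$, so $\Theta(s,r)=xz$. Moreover, the first branch of $\Phi(x,z)$ applies, and $\Phi(x,z)=\frac{\delta z}{1-x}\ge xz$. So the claim holds. The case $xz\le\delta(1-z)$ is symmetric.

Suppose now that $xz>\delta(1-x)$ and $xz>\delta(1-z)$. Then $x>\delta$ and $z>\delta$. For $w\ge0$ put
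$$h(w)=\frac{wxz}{w+\delta z}-w.$$
This function is concave. Its maximum $z(\sqrt x-\sqrt\delta)^2$ is attained at $w_0=z(\sqrt{\delta x}-\delta)$, and $w_0\le\delta^2$ holds exactly when $xz^2\le\delta(1-x)^2$. Also, $h(\delta^2)=\frac{\delta xz}{1-x}-\delta^2>0$. It follows that
\begin{equation}\label{Phih}
\Phi(x,z)=\delta(1-x)+\max_{w\ge\delta^2}h(w)>\delta(1-x)=\delta z+\delta^2.
\end{equation}

For the lower bound take $w=\max\{w_0,\delta^2\}$, $r=\frac{w+\delta z}x$ and $s=\frac wr$. Then $r(x-s)=\delta z>0$ and $s(z-r)=h(w)>0$. So $(s,r)$ lies in the rectangle and $\Theta(s,r)=\min\{\delta,\Phi(x,z)\}$. By symmetry, $\min\{\delta,\Phi(z,x)\}$ is a value of $\Theta$ as well.

For the upper bound let $(s,r)$ be a maximizer. On the set where $rs\le\delta^2$ we have
$$\Theta=\min\{\delta z+rs,\,rx\}+\min\{\delta x,\,s(z-r)\}.$$
There $\Theta$ is nondecreasing in $s$, and by symmetry in $r$. Since $xz>\delta^2$, we may assume that $w=rs\ge\delta^2$. Consider the arc of the hyperbola $rs=w$ that lies in the rectangle. Wherever $r(x-s)<\delta z$ and $s(z-r)<\delta x$ on this arc, we have $\Theta=\delta^2+\frac{wx}s+sz-2w$, which is strictly convex in $s$. So the maximizer satisfies one of the four conditions
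$$r=z,\qquad r(x-s)\ge\delta z,\qquad s=x,\qquad s(z-r)\ge\delta x.$$
The first gives $\Theta\le\delta z+\delta^2$. The second gives $r\ge\frac{w+\delta z}x$, hence $s(z-r)=\frac{wz}r-w\le h(w)$. In both cases $\Theta\le\Phi(x,z)$ by \eqref{Phih}. The other two conditions give $\Theta\le\Phi(z,x)$ by symmetry.
\end{proof}

The proof of Lemma \ref{key} has two parts. A rough estimate first determines the shape of the permutation. We then split the range of the common shock at $m$, and show that any departure from Example \ref{minmodel} adds at least as much to $C(v)$ on $(0,m)$ as it can save on $(m,1)$.

\begin{proof}[Proof of Lemma \ref{key}]
Let $p_i$ and $q_i$ be the members of the $i$-th kernel at the levels $u_i$ and $v_i=u_{\pi(i)}$. Put $P=\prod_ip_i$ and $Q=\prod_iq_i$, so that $\int P=m$ and $\int Q=C(v)$. All the numbers $u_i,v_i$ are at least $m$. Write $\eps=1-m$ and $\rho=\eps/m$. The hypothesis reads
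\begin{equation}\label{hyp}
\eps+C(v)<\tfrac16.
\end{equation}
Thus $\rho<\frac15$. Also $\eps>0$, since $m=1$ would force $u=v$.

\medskip
\emph{Step 1: the shape of the permutation.}
Call $i$ a \emph{descent} if $v_i<u_i$. Let $I$ be the set of descents and $J$ its complement. Then $q_i\le p_i$ on $I$ and $q_j\ge p_j$ on $J$. Every cycle of $\pi$ meets $J$, so $I$ splits into maximal strings $i,\pi(i),\pi^2(i),\dots$, which we call \emph{runs}. A run is \emph{short} if it has one element and \emph{long} otherwise. A run starting at $i$ has the \emph{predecessor} $\pi^{-1}(i)\in J$, and different runs have different predecessors. If there are $r$ runs, $l$ of them long, it follows that $2r+l\le d$. In particular, $r\le k$.

Put $P_J=\prod_{j\in J}p_j$ and $n=\int P_J$. An index with the smallest $u_j$ lies in $J$, so $m\le n\le\min_ju_j$. Let $\nu$ be the probability measure with density $P_J/n$. By (C),
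$$C(v)\ge\int P_J\prod_{i\in I}q_i\ge n\prod_{\text{runs }R}\ \int\prod_{i\in R}q_i\,d\nu.$$
The factor of a short run $\{i\}$ is at least $v_i\ge m$, again by (C). For any run $R$, the sum $\sum_{i\in R}(u_i-v_i)$ telescopes to at most $1-n$. Since $\prod_Rq_i\ge\prod_Rp_i-\sum_R(p_i-q_i)$, the factor of $R$ is at least
$$\frac{m-(1-n)}n=1-\frac\eps n\ge1-\rho=m(1-\rho^2).$$
Consequently,
\begin{equation}\label{rough}
C(v)\ge m^{r+1}(1-\rho^2)^l.
\end{equation}

If $r=k$, then $l\le1$. If $r<k$, then $l\le3(k-r)$. Since $m^{-1}=1+\rho$ and
$$(1+\rho)(1-\rho^2)^3\ge1+\rho(1-3\rho-3\rho^2)\ge1+\tfrac\rho4,$$
we get $C(v)\ge m^{k+1}(1+\frac\rho4)$ for $r<k$. In all cases, therefore, $C(v)\ge m^{k+1}(1-\rho^2)=m^{k-1}(1-2\eps)$. Together with \eqref{hyp} this yields
\begin{equation}\label{small}
m^{k-1}(1+\eps)<\frac{(1-6\eps)(1+\eps)}{6(1-2\eps)}\le\frac16.
\end{equation}

For $r<k$ we now have $C(v)\ge m^{k+1}(1+\rho m^k)=m^{k+1}+\eps m^{2k}$, which proves the claim for both parities. If $d$ is odd, $r=k$ and $l=0$, the claim follows from \eqref{rough}. Two cases remain:
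\begin{itemize}
\item $d=2k$, and there are $k$ short runs;
\item $d=2k+1$, and there are $k-1$ short runs and one run with two elements.
\end{itemize}
In both cases $J$ consists exactly of the $k$ predecessors.

\medskip
\emph{Step 2: splitting at $m$.}
Let $\gamma_i$ and $\eta_i$ be the averages of $q_i$ over $(0,m)$ and $(m,1)$. Then
\begin{equation}\label{avg}
m\gamma_i+\eps\eta_i=v_i,\qquad m\le v_i\le\gamma_i\le1.
\end{equation}
Define $\zeta$ by $m\zeta=\int_0^m(1-P)=\int_m^1P$. Then $0\le\zeta\le\rho<\frac15$. We apply (C) on each of the two intervals, using $Q\ge P\prod_Iq_i$ on the first, and obtain
\begin{equation}\label{split}
C(v)\ge m(1-\zeta)\prod_{i\in I}\gamma_i+\eps\prod_{i=1}^d\eta_i.
\end{equation}
If $i$ is a descent and $h=\pi^{-1}(i)$, then $v_h=\int p_i\ge\int_0^mP+\int_m^1q_i$. With \eqref{avg} this gives
\begin{equation}\label{pred}
v_h\ge m(1-\zeta)+\eps\eta_i,\qquad\eps\eta_h\ge\eps\eta_i-m\zeta.
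\end{equation}

For each short run $\{i\}$ write $\gamma_i=m(1+\lambda_i)$ with $\lambda_i\ge0$, and let $\Lambda$ be the sum of these $\lambda_i$. By \eqref{avg} and \eqref{pred}, such a run and its predecessor $h$ satisfy
\begin{equation}\label{shorteta}
\eta_i\ge m\Bigl(1-\frac{\lambda_i}\eps\Bigr),\qquad\eta_h\ge m\Bigl(1-\frac{\lambda_i+\zeta}\eps\Bigr).
\end{equation}
We multiply such estimates by the following rule: if $a_i,b_i\ge0$ and $a_i\ge1-b_i$, then $\prod a_i\ge1-\sum b_i$.

We claim that
\begin{equation}\label{stab}
\Lambda\ge(k-2)\zeta.
\end{equation}
Let $S$ be the set of indices $\pi(i)$, where $\{i\}$ is a short run, and let $N=|S|\ge k-1$. The inequality of arithmetic and geometric means, and the bound $t^{-c}\ge1+c(1-t)$ with $c=1-\frac1N$, give
$$\sum_{j\in S}p_j\ge NP^{1/N}\ge NP+(N-1)P(1-P).$$
As $P$ is nonincreasing,
$$\int P(1-P)\ge P(m)\int_0^m(1-P)+(1-P(m))\int_m^1P=m\zeta.$$
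Since $\gamma_i\ge u_{\pi(i)}$, we conclude that $m\Lambda\ge\sum_{j\in S}(u_j-m)\ge(N-1)m\zeta$. This proves \eqref{stab}.

Because $k\ge25$ and $\zeta<\frac15$, it follows that every $T\ge\Lambda$ satisfies
\begin{equation}\label{num}
\begin{gathered}
(1-\zeta)^2(1+T)\ge1+\Bigl(\frac{16}{25}-\frac2{23}\Bigr)T\ge1+0.55\,T,\\
2T+(k+2)\zeta\le\Bigl(2+\frac{27}{23}\Bigr)T\le3.2\,T.
\end{gathered}
\end{equation}

\medskip
\emph{Step 3: even dimension.}
By \eqref{split}, \eqref{shorteta} and \eqref{num} with $T=\Lambda$,
\begin{align*}
C(v)&\ge m^{k+1}(1-\zeta)(1+\Lambda)+m^{2k}(\eps-2\Lambda-k\zeta)\\
&\ge\Psi_d(m)+m^{k+1}\Lambda\,(0.55-3.2\,m^{k-1}).
\end{align*}
The last term is nonnegative by \eqref{small}.

\medskip
\emph{Step 4: odd dimension.}
Let the long run be $j,i$ with $i=\pi(j)$, and let $h=\pi^{-1}(j)$. Put $s=1-\gamma_i\in[0,\eps]$ and $w=m(1+s)$. By \eqref{avg} we have $\eps\eta_i\ge ms$. Then \eqref{pred}, applied to the descent $i$, gives
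$$\gamma_j\ge v_j\ge w-m\zeta\ge w(1-\zeta).$$
Write $\gamma_j=w(1-\zeta)(1+\lambda)$ with $\lambda\ge0$. By \eqref{avg} we have $\eps\eta_j\ge w(1-\zeta)(\eps-m\lambda)$. From this and from \eqref{pred}, applied to the descent $j$, we get
$$\eta_j\ge w\Bigl(1-\frac{\lambda+\zeta}\eps\Bigr),\qquad\eta_h\ge w\Bigl(1-\frac{\lambda+2\zeta}\eps\Bigr).$$

Put $T=\Lambda+\lambda$. By \eqref{num}, the first term in \eqref{split} is at least
$$m^k(1-s)w(1-\zeta)^2(1+T)\ge m^k(1-s)w\,(1+0.55\,T).$$
By \eqref{shorteta}, \eqref{num} and $s\le\eps$, the second term is at least
$$ms\cdot m^{2k-2}w^2\Bigl(1-\frac{2T+(k+2)\zeta}\eps\Bigr)\ge m^{2k-1}w^2(s-3.2\,T).$$
Since $1-s\ge m$ and $w\le m(1+\eps)$, the total coefficient of $T$ is at least
$$m^{k+1}w\bigl(0.55-3.2\,m^{k-1}(1+\eps)\bigr),$$
which is positive by \eqref{small}. Hence
$$C(v)\ge m^{k+1}\bigl(1-s^2+m^ks(1+s)^2\bigr).$$
The second derivative of the bracket with respect to $s$ is $-2+m^k(4+6s)$, which is negative on $[0,\eps]$. So the right-hand side is smallest at $s=0$ or at $s=\eps$, where it equals $m^{k+1}$ and $\Psi_d(m)$, respectively.
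\end{proof}

\end{document}
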